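# A short proof of Reynier's linear stability condition for RED

Claude

*Autonomous unpublished manuscript*

**Abstract.** RED (Random Early Detection) regulates many TCP sources through a delayed loss signal, and a steep loss profile can make it oscillate. For a mean field model with a maximum window, Reynier stated that the slope condition $\epsilon<\alpha^2/((T+Q_{max})W_{max})$, with $\alpha^2\approx1.7$, ensures stability. His argument uses the explicit stationary distribution, two approximate formulae and a reduction of the dynamics to a quadratic equation.

We show that the inequality on which this argument rests follows in one line from $w^2\le W_{max}w$. That inequality does not make the quadratic stable at small loss rates. We therefore prove the condition directly, from one energy estimate for the unreduced linearized equations. The setting is RED without queue averaging, a maximum window of at least one packet, and a fixed point inside the sloped part of the profile. Stable means that every exponential mode compatible with the count of packets in flight decays. The proof allows $\pi$ in place of $\alpha^2$, and no larger universal constant is possible.

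**Key-words:** TCP, AQM, RED, mean field, linear stability

## 1 Introduction

### 1.1 The RED tuning issue

A RED router [4] drops packets with a probability that grows with its queue. The sources learn of these losses one round trip later. If the slope $\epsilon$ of the loss profile is too large, they overreact and the queue oscillates. One would like a safe range for $\epsilon$ that does not depend on the number of users.

### 1.2 Previous works and motivation

Let $T$ be the propagation delay, $Q_{max}$ the largest queuing delay and $W_{max}$ the largest window. The main theorem of Reynier [11, Theorem 4] says that RED is stable when
$$\epsilon<\frac{\alpha^2}{(T+Q_{max})W_{max}},\qquad \alpha\approx1.310. \tag{1}$$

The only argument we know for it is the one in [11]. It computes the stationary window distribution as a piecewise sum of Gaussians, normalizes it, and expands its mass at $W_{max}$ for small loss rates. For larger loss rates it uses the square root formula of [1], which was established for unbounded windows. For the dynamics, it assumes that a perturbation shifts all windows equally and replaces the delay by a first order expansion. This leaves a quadratic equation, two of whose three coefficients are examined.

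### 1.3 Outline

Section 2 recalls the model, and section 3 derives the few facts needed about its fixed points. Section 4 contains the stability proof. Section 5 returns to the example of [11] and shows that the constant is optimal.

### 1.4 New results

Paragraph 4.1 obtains both coefficient signs of [11] in one line, for all loss rates at once. It also shows that the third coefficient is negative at small loss rates. A proof of (1) for all loads therefore cannot go through the quadratic.

Theorem 1 proves (1), with $\pi$ in place of $\alpha^2$, for the linearization of the model itself. As in [11], RED uses the instantaneous queue, the fixed point has a non-empty queue and a positive loss rate, and stability is tested on exponential modes. Windows are counted in packets, so we take $W_{max}\ge1$. We make no claim about the nonlinear equations.

The proof never solves the stationary equation, and it needs no asymptotic formula or assumption on the shape of perturbations. Its main observation is that the stationary density is a mixture of uniform densities on intervals $[a,2a]$. The energy estimate can then be checked on one such interval, by the Cauchy–Schwarz inequality. The whole proof consists of Lemma 1 and paragraphs 4.2–4.4.

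## 2 Model and equations

We use the model of [11, section 2]. Write $W=W_{max}\ge1$ and $\langle\mu,u\rangle=\int u\,d\mu$. Other integrals without limits are over $[0,W]$ with respect to $dw$.

### 2.1 Evolution of the windows

A window grows linearly until it reaches $W$, and it is halved at a rate proportional to its size. The window distribution is a probability $D(t)=p(t,w)\,dw+M(t)\delta_W$. In weak form, its equations say that for every $u\in C^1[0,W]$,
$$\frac{d}{dt}\langle D(t),u\rangle=A(t)\,\langle D(t),L_{\kappa(t)}u\rangle,\qquad L_\kappa u(w)=u'(w)\chi_{w<W}-\kappa w\big(u(w)-u(w/2)\big). \tag{2}$$
The mean window $F(t)=\langle D(t),w\rangle$ is the number of packets in flight per user.

### 2.2 Queue and delay

Let $C$ be the capacity per user, $B_i$ the incoming bandwidth per user, $Q$ the queue measured in seconds and $R$ the round trip time. Without averaging ($w_q=1$), the loss probability is $K(t)=f(Q(t))$. While the queue is neither empty nor full,
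$$R(t)=T+Q(t-R(t)),\qquad \kappa(t)=K(t-R(t)),\qquad A(t)=\frac{C}{(1-\kappa(t))\,F(t-R(t))},$$
$$\dot F=B_i-\frac{C}{1-\kappa},\qquad C\dot Q=(1-K)B_i-C. \tag{3}$$
The factor $C$ in front of $\dot Q$ converts seconds to packets, as in [11, (22)].

The RED profile $f$ rises linearly from $0$ at $Min_{th}$ to $p_{max}$ at $Max_{th}=Q_{max}$.

## 3 Fixed point

### 3.1 Equilibrium values

From now on, letters without a time argument denote equilibrium values. We consider fixed points with
$$0<Q<Q_{max},\qquad 0<K<1,\qquad \epsilon=f'(Q)>0.$$
Below $Min_{th}$ there is no feedback to study, since nothing is dropped and every window reaches $W$ in finite time.

At equilibrium $R=T+Q$, and Little's relation $F=RB_i$ gives
$$\frac FR=\frac{C}{1-K},\qquad A=\frac1R. \tag{4}$$

### 3.2 Fixed point equation

Put $L=L_K$. Stationarity means $\langle D,Lu\rangle=0$. Writing $g=u'$, we get for every continuous $g$
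$$\int p\,g=K\int_{[0,W]}x\left(\int_{x/2}^{x}g(w)\,dw\right)D(dx). \tag{5}$$
This is the weak form of [11, (12)]. In particular, **if $g$ has a nonnegative integral over every $[a,2a]\subset(0,W]$, then $\int pg\ge0$.**

**Lemma 1.** *Let $F_2=\langle D,w^2\rangle$ and $S=\int p=1-M$. Then*
$$S=\frac{KF_2}{2},\qquad \frac45<\frac{F_2}{F}\le W,$$
*and $0$ belongs to the support of $D$.*

*Proof.* The identity is (5) with $g=1$. The upper bound comes from $w^2\le Ww$. For the lower bound,
$$1=M+S\le \frac{F_2}{W^2}+\frac{F_2}{2}\le\frac32F_2 .$$
Since $F\le\sqrt{F_2}$, this gives $F_2/F\ge\sqrt{F_2}\ge\sqrt{2/3}>4/5$.

If the smallest point $x_0$ of the support were positive, $g=(x_0-w)_+$ would make the left side of (5) zero and the right side positive. $\square$

We shall use three dimensionless parameters:
$$\theta=\epsilon R,\qquad \eta=\frac{\theta}{1-K},\qquad G=\frac{\theta F_2}{2F}=\frac{\theta S}{KF}.$$
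By Lemma 1,
$$0<\theta\le\eta,\qquad \frac{2\theta}{5}\le G\le\frac{\theta W}{2}. \tag{6}$$

## 4 Stability analysis

### 4.1 A first remark

Put $z=R\phi$, where $\phi$ is the growth rate of a perturbation. Expanded in $z$, the reduced equation [11, (29)] is
$$(1-U)z^2+\big(KF+U+KW(1-U)+MW\epsilon y\big)z+c_0=0,$$
where
$$y=\frac{1-K}{C+\epsilon F},\qquad U=\frac{\epsilon yS}{K},\qquad c_0=W\big(K^2F+RMK+(1-2M)\epsilon y\big).$$

The argument of [11] aims at $U<1$, which makes the first two coefficients positive. By (4) we have $y<R/F$. So under condition (1),
$$U<G\le\frac{\epsilon RW}{2}<\frac{\alpha^2}{2}<1 .$$
This line replaces the explicit distribution, its expansion and the square root formula.

Under (1), both roots thus have negative real part exactly when $c_0>0$. This holds, for example, if $M\le1/2$. The sign of $c_0$ is not examined in [11], whose Lemma 1 treats the two roots as complex conjugates.

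The sign can be negative. Keep the RED profile fixed and let the load vary so that $Q\downarrow Min_{th}$. Then $K\to0$ and $\theta$ tends to some $\theta_0>0$. Since $S\le KW^2/2$, we have $M\to1$ and $F\to W$. As $\epsilon y=\theta/(F(1+\eta))$, it follows that
$$c_0\to-\frac{\theta_0}{1+\theta_0}<0.$$
The quadratic then has a positive root, however small the slope. Theorem 1 shows that this root is produced by the reduction and is absent from the model.

### 4.2 Stability equations

Perturb $D$ by $\mu e^{\phi t}$ and $Q$ by $qe^{\phi t}$. Here $q\in\mathbb C$, and $\mu$ is a finite complex measure on $[0,W]$ with total mass zero. The perturbation of $\kappa$ is then $\epsilon qe^{-z}e^{\phi t}$.

Two variations vanish at first order. That of $A$ multiplies $\langle D,Lu\rangle=0$, and that of $R$ only shifts the argument of functions that are constant at equilibrium. Hence (2) and (5) give
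$$\langle\mu,zu-Lu\rangle=-\frac{\epsilon qe^{-z}}{K}\int p\,u'\qquad\text{for all }u\in C^1[0,W]. \tag{7}$$

Eliminating $B_i$ from (3) gives
$$\dot F(t)=\frac{C(1+\dot Q(t))}{1-K(t)}-\frac{C}{1-\kappa(t)}.$$
We linearize, use (4) and divide by $\phi$:
$$\langle\mu,w\rangle=\frac FR\,qe^{-z}N(z),\qquad N(z)=e^z+\eta\int_0^1e^{zs}\,ds. \tag{8}$$

At $z=0$, equation (8) is the linearization of Little's relation $F=(T+Q)C/(1-K)$, and we impose it there too. This excludes only constant perturbations that miscount the packets in flight. The same division by $\phi$ is made in [11, (26)–(27)].

A *mode* is a solution $(\mu,q)\ne(0,0)$ of (7) and (8). The fixed point is *stable* if it has no mode with $\operatorname{Re}z\ge0$.

### 4.3 Response of the windows

**Lemma 2.** *Let $u\in C^2[0,W]$ be complex valued with $u'(W)=0$. Put $\psi=u'$, $b=-(Lu)'$ and $\mathcal E=\operatorname{Re}\int p\,\bar\psi\,b$. Then*
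$$\Big|\int p\,b\Big|^2\le2KF\,\mathcal E .$$
*Moreover, $\mathcal E>0$ if $\psi(0)\ne0$.*

*Proof.* Put $d(w)=u(w)-u(w/2)$ and $h(w)=\psi(w/2)$. Then
$$\psi=d'+\frac h2,\qquad b=-\psi'+K(wd'+d).$$
Define $\xi=h/2+d/w$ on $(0,W)$, and $\xi(W)=h(W)$.

Equation (5) with $g=\psi'$, together with $\psi(W)=0$, gives
$$\int p\,b=KMWh(W)+K\int p\,\big(w(h-\psi)+wd'+d\big)=K\langle D,w\xi\rangle. \tag{9}$$
In the same way, (5) with $g=(|\psi|^2)'$ gives
$$2\mathcal E=KMW|h(W)|^2+K\int p\,\Big(w|h|^2-w|\psi|^2+2\operatorname{Re}\big[\bar\psi(wd'+d)\big]\Big).$$
After substituting $\psi=d'+h/2$, the factor multiplying $p$ becomes
$$\tfrac34w|h|^2+w|d'|^2+(|d|^2)'+\operatorname{Re}(\bar hd).$$
Therefore
$$2\mathcal E=K\langle D,w|\xi|^2\rangle+K\int p\,r,\qquad r=\frac w2|h|^2+w|d'|^2+(|d|^2)'-\frac{|d|^2}{w}. \tag{10}$$
The function $r$ is continuous on $[0,W]$, because $d(w)=O(w)$.

We now integrate $r$ over one interval $[a,2a]$. Put
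$$\ell=\log2<0.7,\qquad J=\int_a^{2a}\frac w2|h|^2,\qquad I=\int_a^{2a}w|d'|^2 .$$
We have $d(a)=\frac12\int_a^{2a}h$ and $\int_a^{2a}dw/w=\ell$. The Cauchy–Schwarz inequality gives
$$|d(a)|^2\le\frac{\ell J}{2},\qquad |d(w)|^2\le2|d(a)|^2+2\ell I\le\ell J+2\ell I\quad(a\le w\le2a).$$
Dropping the term $|d(2a)|^2\ge0$, we obtain
$$\int_a^{2a}r\ \ge\ \Big(1-\frac\ell2-\ell^2\Big)J+(1-2\ell^2)I\ \ge\ \frac J7 .$$
By (5), it follows that $\int p\,r\ge\frac1{14}\int p\,w|h|^2\ge0$. The last integral is positive if $\psi(0)\ne0$, because $0$ is in the support of $D$. In that case $\mathcal E>0$ by (10).

Finally, (9), (10) and the Cauchy–Schwarz inequality give
$$\Big|\int p\,b\Big|^2\le K^2F\,\langle D,w|\xi|^2\rangle\le2KF\,\mathcal E.\qquad\square$$

The next lemma supplies the test functions for (7). Its two estimates say that the response of the mean window is passive, and that it is close to that of an integrator at high frequency.

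**Lemma 3.** *Let $\operatorname{Re}z\ge0$. For each $g\in C^1[0,W]$ there are $u\in C^2[0,W]$ and a constant $c$ such that*
$$u(0)=0,\qquad u'(W)=0,\qquad zu-Lu=g-c .$$
*For $g(w)=w$, the number $H=\int p\,u'$ satisfies*
$$\operatorname{Re}H\ge0,\qquad |z|\,|S-zH|\le2KF. \tag{11}$$

*Proof.* Consider the initial value problem
$$u'(w)=zu(w)+Kw\big(u(w)-u(w/2)\big)-g(w)+c,\qquad u(0)=0 .$$
Since $w/2\le w$, this is a linear Volterra equation. Picard iteration gives a unique solution, and it is $C^2$. The solution has the form $u_g+cu_0$, where $u_0$ corresponds to $g=0$, $c=1$.

Suppose $u_0'(W)=0$. Then Lemma 2 applies to $u_0$, with $\psi(0)=1$ and $b=-z\psi$. The first equality gives $\mathcal E>0$ and the second gives $\mathcal E\le0$. So $u_0'(W)\ne0$, and we can choose $c$ to make $u'(W)=0$.

Now take $g(w)=w$. Differentiating the equation gives $b=1-z\psi$. Thus $E:=\int p\,b=S-zH$. Since $|H|^2\le S\int p|\psi|^2$, Lemma 2 yields
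$$\frac{|E|^2}{2KF}\le\operatorname{Re}H-\operatorname{Re}z\int p|\psi|^2\le\operatorname{Re}H-\frac{|H|^2\operatorname{Re}z}{S}=\frac{\operatorname{Re}(H\bar E)}{S}.$$
The first inequality shows that $\operatorname{Re}H\ge0$.

The second estimate in (11) is trivial for $z=0$. Otherwise, write $H=(S-E)/z$. As $\operatorname{Re}(1/z)\ge0$, the last member above is at most $|E|/|z|$. Hence $|z||E|\le2KF$. $\square$

### 4.4 Closing the loop with the time delay

Only an inequality about an explicit function remains. Put
$$Z(z)=zN(z)+G=(z+\eta)e^z-(\eta-G).$$

**Lemma 4.** *Suppose $0<\theta\le\eta$ and $2\theta/5\le G\le\pi/2$. If $z=\sigma+i\omega$ with $\sigma\ge0$ and $|\omega|\ge\pi/2$, then $|\omega|\,|Z(z)|>2\theta$.*

*Proof.* By conjugation we may assume $\omega>0$. Put $m=\eta-G$ and $e^{-i\omega}Z=X+iY$. Then
$$X\ge\eta-m\cos\omega,\qquad Y\ge\omega+m\sin\omega .$$

*Case $\omega\le2$.* Write $\omega=\pi/2+t$, with $0\le t<1/2$. The number $k=\sin t+2\cos t$ lies in $[2,2+t]$. Hence
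$$\sqrt5\,|Z|\ge X+2Y\ge\eta(1+k)+2\omega-Gk\ge3\eta+\pi+2t-\frac\pi2(2+t)\ge3\theta .$$
This suffices, because $3\pi/(2\sqrt5)>2$.

*Case $\omega>2$ and $m\le0$.* Here $Y\ge\omega-G+\eta>\theta$.

*Case $\omega>2$ and $m>0$.* We have $X\ge\eta$ for $\omega\le4$, where $\cos\omega<0$. We have $X\ge\eta/2$ for $4<\omega\le5$, where $\cos\omega<1/2$. We have $X\ge G\ge2\theta/5$ for $\omega>5$. In each range $\omega X>2\theta$. $\square$

**Theorem 1.** *Let $W_{max}\ge1$ and $w_q=1$. A fixed point with $0<Q<Q_{max}$, $0<K<1$ and slope $\epsilon>0$ is stable, in the sense of paragraph 4.2, whenever $\epsilon RW_{max}\le\pi$. In particular, whatever the capacity per user, it is stable if*
$$\epsilon\le\frac{\pi}{(T+Q_{max})W_{max}} .$$
*For $Q_{max}=Max_{th}=\beta T$ and $Min_{th}=\gamma T$, this condition reads*
$$p_{max}\le\frac{\beta-\gamma}{\beta+1}\,\frac{\pi}{W_{max}} .$$

Since $\alpha^2<\pi$, both conditions of [11, Theorem 4] follow.

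*Proof.* Suppose $(\mu,q)$ is a mode with $\operatorname{Re}z\ge0$. Insert the functions of Lemma 3 into (7). The constant $c$ disappears, because $\mu$ has mass zero.

If $q=0$, we get $\langle\mu,g\rangle=0$ for every $g\in C^1$, and so $\mu=0$. Hence $q\ne0$. The choice $g(w)=w$ gives $\langle\mu,w\rangle=-\epsilon qe^{-z}H/K$. Comparing with (8), we obtain
$$N(z)=-\frac{\theta H}{KF},\qquad\text{and therefore}\qquad Z(z)=\frac{\theta}{KF}(S-zH). \tag{12}$$
By (11),
$$\operatorname{Re}N(z)\le0,\qquad |z|\,|Z(z)|\le2\theta .$$

If $|\operatorname{Im}z|\le\pi/2$, then $\operatorname{Re}e^{zs}\ge0$ for $0\le s\le1$, strictly for $s<1$. So $\operatorname{Re}N(z)>0$, contradicting the first inequality. If $|\operatorname{Im}z|>\pi/2$, Lemma 4 applies by (6) and contradicts the second.

The other two forms follow from $R<T+Q_{max}$ and $\epsilon=p_{max}/((\beta-\gamma)T)$. $\square$

## 5 The size of the constant

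### 5.1 A concrete configuration

The router studied in [11, section 5.2.1] has $W_{max}=64$, $\beta=0.2$ and $\gamma=0.04$. Condition (1) allows $p_{max}$ up to about $0.36\%$, and Theorem 1 allows about $0.65\%$. The simulations reported there found that $0.5\%$ worked, while $0.75\%$ did not always stabilize the queue. The new bound lies between these two values.

### 5.2 Optimality

**Proposition 1.** *For every $\lambda>\pi$ and every sufficiently large $W$, there is a RED fixed point with $\epsilon RW=\lambda$ that has a mode with $\operatorname{Re}z>0$.*

*Proof.* Fix $T>0$ and $0<Q<Q_{max}$. For large $W$, take
$$K=W^{-3},\qquad \epsilon=\frac{\lambda}{RW},\qquad Min_{th}=Q-\frac K\epsilon .$$
Let $P_s$ be the Markov semigroup of the window process generated by $L$. From any starting point, the process is at $W$ at time $s=W$ with probability at least $e^{-KW^2}$. By Doeblin's theorem it has a stationary law $D$, and $\langle D,Lu\rangle=0$ shows that $D$ has a density on $[0,W)$. Define $C$ by (4).

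As $W\to\infty$, we have $\theta,\eta\to0$ and $1-M\le KW^2/2\to0$. Since $MW\le F_2/F\le W$, we also have $G\to\lambda/2$.

The construction in Lemma 3 makes $H$ holomorphic on $\operatorname{Re}z>0$. By (11), locally uniformly on this half-plane,
$$z\Big(N(z)+\frac{\theta H(z)}{KF}\Big)=Z(z)-\frac{\theta}{KF}(S-zH)\longrightarrow ze^z+\frac\lambda2 .$$
The limit has a zero there. Indeed, along the curve $z=\omega(i-\cot\omega)$, $\pi/2<\omega<\pi$, the number $ze^z$ is real and runs from $-\pi/2$ to $-\infty$. By Hurwitz's theorem, the first equation of (12) has a root with $\operatorname{Re}z>0$ when $W$ is large.

For this root, take $q=1$ and $\mu=\int_0^\infty e^{-zs}\,\nu P_s\,ds$, where
$$\langle\nu,u\rangle=-\epsilon e^{-z}\big\langle D,\,w(u(w)-u(w/2))\big\rangle .$$
Then $\mu$ has mass zero and satisfies (7). Equation (8) follows from (12). $\square$

Since $Q$ can be taken arbitrarily close to $Q_{max}$, the constant $\pi$ is also optimal in the condition involving $T+Q_{max}$.

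## 6 Conclusion

Reynier's tuning rule is valid for the linearized mean field equations, with the full window distribution and the exact delay. The gain of the loop is $G=\epsilon RF_2/(2F)$, and the maximum window bounds it by $\epsilon RW_{max}/2$ at every load. The energy estimate shows that the loop tolerates any gain up to $\pi/2$.

## 7 Related Works

### 7.1 TCP modeling

The fluid description of TCP with RED is due to Misra, Gong and Towsley [9]. Baccelli, McDonald and Reynier [1] introduced the equation for the window distribution, and McDonald and Reynier [8] proved a mean field limit for that model. The version with a maximum window and a delay line comes from [11]. So do the form of the stability condition, the identity (5) and the relation $S=KF_2/2$.

### 7.2 Control theory applied to TCP

Linear stability of fluid TCP/RED models was studied by Hollot, Misra, Towsley and Gong [6], and by Low, Paganini, Wang and Doyle [7]. Passivity is an established tool in flow control; see Wen and Arcak [12]. The threshold $G=\pi/2$ for the equation $ze^z+G=0$ is classical; see Hayes [5].

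### 7.3 Energy methods for the window process

For a constant loss probability and unbounded windows, convergence to equilibrium was studied by coupling in [2, 3]. The closest precedent for Lemma 2 is the work of Monmarché [10]. He adapts the Bakry–Émery method to such processes, differentiating a weighted gradient energy and adding a multiple of the variance to absorb the cross term.

Lemma 2 uses the same kind of energy. It controls the cross term on the intervals $[a,2a]$ instead, so no variance term is needed.

## 8 Further Works

We have not treated the passage from linear modes to nonlinear stability, where the delay depends on the state. Queue averaging and mixed round trip times are also left open. Lemmas 2 and 3 concern only the windows, so they remain available for other queue management rules.
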